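# WHICH EDGE POTENTIALS MAKE GRAPH-COUPLED LAYERS UNIVERSAL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph-coupled layer minimizes a sum of convex radial penalties, each comparing an endpoint difference with an edge target. We determine exactly when such networks, with hidden nodes, are universal. Scalar features never suffice. With two or more feature channels there are three thresholds. Networks with clamped inputs approximate every continuous translation-equivariant map if and only if the potential is not quadratic. Layers approximate the proximal map of every translation-invariant convex quadratic if and only if the potential is not power-like. They do so for every translation-invariant closed convex function if and only if the second derivative of the potential is not a doubling measure. Thus one total variation (TV) layer can express any such convex prior, whereas $p$-Laplacian layers with $p>1$ cannot approximate a single TV edge at any size. With $d$ channels, nonzero targets on $d$ edges suffice in all three results. For general convex priors this number is optimal, because the cycle component of the targets must have rank $d$.

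## 1 INTRODUCTION

Many graph neural networks are derived from pairwise energies, including elastic penalties (Liu et al., 2021), robust penalties (Yang et al., 2021), and $p$-Laplacians (Fu et al., 2022). The LEGO layer (Anonymous, 2026) also learns the center and the shape of each penalty. Its analysis shows that integrable targets only translate node coordinates, while cycle targets can change the exact map of a fixed graph. Its experiments find a clear gain from learning the targets and a much smaller one from replacing TV by a learned potential.

These findings leave the expressive power of the construction open. Can a larger graph without cycle targets imitate one that has them? Can one potential imitate another? Which priors can pairwise radial terms express at all? Our contributions are the following:

- We give necessary and sufficient conditions on the potential and the feature width for three kinds of universality, with no smoothness assumption (Theorem 1).
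- We show that $d$ nonzero targets suffice, and that no number of unanchored hidden nodes compensates for a rank-deficient cycle component (Theorem 2).
- We bound the network size for potentials of bounded slope and transfer universality to the finite primal-dual TV layer (Corollary 3).

The closest earlier results synthesize quadratic energies from linear springs (Camar-Eddine and Seppecher, 2003; Guevara Vasquez et al., 2011), or continuous functions from scalar circuits with amplifiers (Scellier and Mishra, 2023). Proofs are in Appendix A, and Appendix B discusses related work.

## 2 METHODOLOGY

### 2.1 Networks, Layers, and Clamped Outputs

A *potential* is a convex, strictly increasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. We extend it evenly to $\mathbb R$, write $\psi$ for its right derivative, and put $\phi(x)=g(\|x\|)$ for $x\in\mathbb R^d$. All norms are Euclidean.

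A *network* is a finite connected simple graph with weights $w_e>0$ and targets $\mu_e\in\mathbb R^d$. Its node field $U=(X,Y)$ consists of $k\ge2$ *terminals* $X$ and any number of *hidden nodes* $Y$. Its energy and reduced energy are

$$R(U)=\sum_{e=(a,b)}w_e\,\phi(U_a-U_b-\mu_e),\qquad E(X)=\min_Y R(X,Y). \tag{1}$$

Its *layer* anchors the terminals at an input $Z$:

$$P(Z)=\operatorname{prox}_E(Z)=\arg\min_X\ \tfrac12\|X-Z\|^2+E(X). \tag{2}$$

The anchor scale is absorbed into the weights. Without hidden nodes, Eq. 2 is the exact LEGO map.

Adding one vector to every terminal leaves $E$ unchanged. We call a closed proper convex function $F$ on $(\mathbb R^d)^k$ a *prior* if it has this invariance. Layers *express* $F$ if $\operatorname{prox}_F$ is a locally uniform limit of layers.

Alternatively, one can clamp the terminals and read the output at $l$ hidden nodes. Networks *compute* a map $f:(\mathbb R^d)^k\to(\mathbb R^d)^l$ if, for every compact input set and every $\delta>0$, there is a network for which every minimizer of $R(X,\cdot)$ has output at distance less than $\delta$ from $f(X)$ on that set. Such a map must be *equivariant*: adding one vector to every input adds it to every output.

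For an illustration, join two terminals by two TV paths with total targets $\mu$ and $-\mu$. With $x=X_1-X_2$, the reduced energy is $w(\|x-\mu\|+\|x+\mu\|)$. It is minimal exactly on the segment $[-\mu,\mu]$. For large $w$, the cycle therefore permits motion in one direction and forbids it in the others, although each penalty is radial.

### 2.2 Three Classes of Potentials

A potential is

- *quadratic* if $g(t)=ct^2$;
- *power-like* if, for some $\kappa\ge1$, the function $t^{-1/\kappa}\psi(t)$ is nondecreasing and $t^{-\kappa}\psi(t)$ is nonincreasing on $(0,\infty)$;
- *doubling* if, for some $C$ and all $t\in\mathbb R$, $h>0$, each of $\psi(t+h)-\psi(t)$ and $\psi(t)-\psi(t-h)$ is at most $C$ times the other.

Each class is contained in the next (Lemma 1).

## 3 EXPRESSIVE POWER OF EDGE TARGETS

### 3.1 Classification of Universal Potentials

**Theorem 1** (Three universality thresholds)**.** *Fix a potential $g$ and a width $d\ge1$. The numbers of terminals and outputs range over all values.*

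*(a) Networks compute every continuous equivariant map if and only if $d\ge2$ and $g$ is not quadratic.*

*(b) Layers express every quadratic prior if and only if $d\ge2$ and $g$ is not power-like.*

*(c) Layers express every prior if and only if $d\ge2$ and $g$ is not doubling.*

*In each positive case, networks with at most $d$ nonzero targets suffice.*

The thresholds have separate causes. Any difference between the radial and tangential stiffness of an edge allows cascaded networks to rotate, and then to amplify, a signal. An unbounded stiffness ratio enforces linear equations. Failure of doubling additionally enforces inequalities. Conversely, bounds on the stiffness ratio and on the asymmetry of the Bregman divergence pass from single edges to arbitrary networks.

### 3.2 The Cycle Component

Let $K$ be the incidence matrix and $M$ the matrix with rows $\mu_e$. Write $M=KB+M_\perp$ with $K^\top M_\perp=0$. These are the integrable and cycle components of the targets.

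**Theorem 2** (Full cycle rank is necessary)**.** *For every $d\ge2$, there are a two-terminal prior $F$, a compact set, and $\delta>0$ such that every layer within $\delta$ of $\operatorname{prox}_F$ on that set has $\operatorname{rank}M_\perp=d$. This holds for every potential and every network size.*

The rank of $M_\perp$ is at most the number of nonzero targets. The number $d$ in Theorem 1(c) is therefore exact.

### 3.3 Size and Finite Computation

**Corollary 3.** *Let $d\ge2$, let $F$ be a prior, and let $\rho,\delta>0$.*

*(i) If $\psi$ is bounded, a layer with $O_{k,d}\big((1+\rho/\delta)^{d(k-1)}\big)$ edges and $d$ nonzero targets is within $\delta$ of $\operatorname{prox}_F$ on $\{\|Z\|\le\rho\}$.*

*(ii) For TV, the same accuracy is attained at $k$ nodes of a finite-depth LEGO layer with $d$ nonzero targets, on a possibly larger graph. All its nodes have anchor scale $1$, and each anchor is an input row or zero.*

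## 4 EXAMPLES

Table 1: Universality for $d\ge2$.

| Potential | Continuous maps | Quadratic priors | All priors |
|---|---|---|---|
| $t^2$ | no | no | no |
| $t^p$, $p>1$, $p\ne2$ | yes | no | no |
| $t^6/30-t^4/6+t^2/2$ | yes | yes | no |
| TV, Huber, LEGO's learned potential | yes | yes | yes |
| $t+t^2$, $\cosh t-1$ | yes | yes | yes |

The third potential has $g''(t)=(t^2-1)^2$. It is not power-like because $g''(1)=0$. It is doubling because the $L^1$ norms on $[0,1]$ and $[1,2]$ are equivalent on polynomials of degree at most four. Bounded slope rules out doubling, as comparison of $[-t,t]$ with $[t,3t]$ shows. So do a kink, including one at the origin, and exponential growth.

## 5 DISCUSSION AND CONCLUSION

With hidden nodes and two channels, pairwise radial TV terms already express every translation-invariant convex prior. Learning the potential cannot enlarge this class, while removing the cycle targets strictly reduces it. The proof also gives a single test: for $d\ge2$, a potential expresses every prior exactly when it expresses one TV edge. Appendix C states the limits of these results.

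## REFERENCES

Anonymous. Learned edge targets for graph-coupled neural layers. Submission to ICLR 2027, 2026.

C. S. Ballantine. Products of positive definite matrices III. *Journal of Algebra*, 10, 1968.

H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Mathematics of Operations Research*, 42, 2017.

A. Beurling and L. Ahlfors. The boundary correspondence under quasiconformal mappings. *Acta Mathematica*, 96, 1956.

M. Camar-Eddine and P. Seppecher. Determination of the closure of the set of elasticity functionals. *Archive for Rational Mechanics and Analysis*, 170, 2003.

G. Fu, P. Zhao, and Y. Bian. $p$-Laplacian based graph neural networks. In *ICML*, 2022.

F. Guevara Vasquez, G. W. Milton, and D. Onofrei. Complete characterization and synthesis of the response function of elastodynamic networks. *Journal of Elasticity*, 102, 2011.

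B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM Journal on Imaging Sciences*, 5, 2012.

P. Kidger and T. Lyons. Universal approximation with deep narrow networks. In *COLT*, 2020.

S. Kindermann. A note on the approximate symmetry of Bregman distances. arXiv:1808.06790, 2018.

L. V. Kovalev. Quasiconformal geometry of monotone mappings. *Journal of the London Mathematical Society*, 75, 2007.

R. Kyng and P. Zhang. Hardness results for structured linear systems. In *FOCS*, 2017.

M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

X. Liu et al. Elastic graph neural networks. In *ICML*, 2021.

M. Nilsson and P. Giselsson. The symmetry coefficient of positively homogeneous functions. arXiv:2504.18296, 2025.

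R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

B. Scellier and S. Mishra. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063, 2023.

B. D. H. Tellegen. A general network theorem, with applications. *Philips Research Reports*, 7, 1952.

H. J. van Waarde, B. Scellier, and E. T. Nguyen. Target-clamped contrastive learning in nonlinear resistive networks with monotone elements. arXiv:2611.24162, 2026.

Y. Yang et al. Graph neural networks inspired by classical iterative algorithms. In *ICML*, 2021.

# TECHNICAL APPENDICES

## A THEORETICAL ANALYSIS

Sections A.1–A.6 prove the positive statements of Theorem 1 and assume $d\ge2$. Section A.7 proves the negative statements. We write $\mathbf e_1,\dots,\mathbf e_d$ for the coordinate vectors. Indicator functions take the values $0$ and $+\infty$.

Pointwise convergence of finite convex functions to a finite limit is locally uniform (Rockafellar, 1970, Theorem 10.8). Their proximal maps then converge pointwise by strong convexity, and locally uniformly because they are nonexpansive.

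### A.1 Limits of a Single Edge

If $g$ is power-like, then $\psi$ is continuous and odd, and it is locally Lipschitz on $(0,\infty)$. At every point of differentiability $t>0$,

$$\kappa^{-1}\psi(t)/t\le\psi'(t)\le\kappa\,\psi(t)/t. \tag{3}$$

**Lemma 1.** *Every power-like potential is doubling.*

*Proof.* Let $I$ be a closed interval of length $h$, and put $m=\max_I|t|\ge h/2$. We claim that the increment of $\psi$ over $I$ is comparable to $h\psi(m)/m$, with constants depending only on $\kappa$. By oddness, assume that $m$ is the right endpoint.

On $[m/2,m]$, Eq. 3 makes $\psi'$ comparable to $\psi(m)/m$. Integration over $[m-h/4,m]$ gives the lower bound. If $h\le m/2$, integration over $I$ gives the upper bound. Otherwise the increment is at most $2\psi(m)\le4h\psi(m)/m$.

Adjacent intervals of equal length have values of $m$ within a factor of three, so their increments are comparable. □

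For $o\in\mathbb R^d$ and $p\in\partial\phi(o)$, define

$$D_{o,p}(x)=\phi(o+x)-\phi(o)-\langle p,x\rangle\ge0.$$

Take $o=rn$ and $p=qn$, where $\|n\|=1$, $r>0$, and $q\in\partial g(r)$. Put $\xi=\langle n,x\rangle$, $\eta=\|x-\xi n\|$, and $\theta=\|o+x\|-r-\xi\ge0$. Then

$$D_{o,p}(x)=b(\xi+\theta)+q\theta,\qquad b(s)=g(r+s)-g(r)-qs\ge0. \tag{4}$$

Moreover, $\theta=(1+o(1))\eta^2/(2r)$ as $\|x\|/r\to0$.

A *form* is a positive semidefinite quadratic form or the indicator of a linear subspace. A form $h$ is *available* if there are functions $H_j(x)=c_jD_{o_j,p_j}(x/N_j)$, with $c_j>0$ and integers $N_j\ge1$, such that for all $x$,

$$H_j(x)\to h(x),\qquad \liminf_j H_j(x_j)\ge h(x)\quad\text{whenever }x_j\to x. \tag{5}$$

**Lemma 2** (Available forms)**.**

*(i) If $g$ is not power-like, then either the indicators of all lines through $0$ are available, or those of all hyperplanes through $0$ are available.*

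*(ii) If $\psi$ is bounded, the line indicators are available with $N_j=1$.*

*(iii) If $g$ is power-like and not quadratic, there is $\beta>-1$, $\beta\ne0$, such that $\|x\|^2+\beta\langle n,x\rangle^2$ is available for every unit vector $n$.*

*Proof.* Fix $n$ and set $L_N(x)=(2r/q)N^2D_{rn,qn}(x/N)$. All error terms for $L_N$ are locally uniform as $N\to\infty$.

(i) For $\gamma>0$, the function $G_\gamma(v)=g(v^{1/(1+\gamma)})$ has right derivative $t^{-\gamma}\psi(t)/(1+\gamma)$ at $v=t^{1+\gamma}>0$. Since $g$ is not power-like, either $G_\gamma$ is nonconvex for all small $\gamma$, or it is nonconcave for all large $\gamma$.

In the first case, $G_\gamma$ somewhere exceeds a chord, whose slope $c$ is positive. Hence $g(t)-ct^{1+\gamma}$ has a local maximum at some $r>0$. It follows that $q=c(1+\gamma)r^\gamma$ equals $g'(r)$, and that $b(s)\le\gamma qs^2/(2r)+o(s^2)$. Eq. 4 gives

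$$\eta^2-o(1)\le L_N(x)\le\eta^2+\gamma\xi^2+o(1).$$

Take $\gamma_j\to0$ and $H_j=\gamma_j^{-1/2}L_{N_j}$. Choose $N_j$ so that the rescaled errors are at most $1/j$ for $\|x\|\le j$. Then Eq. 5 holds for the indicator of $\mathbb Rn$.

In the second case, the chord argument gives a local minimum. Now $q=c(1+\gamma)r^\gamma\in\partial g(r)$ and $b(s)\ge\gamma qs^2/(2r)-o(s^2)$. If $q<\psi(r)/2$, replace $q$ by $\psi(r)/2$. This value lies strictly between the one-sided derivatives at $r$, so $b(s)\ge c'|s|$ for some $c'>0$, and the lower bound on $b$ persists. Thus

$$L_N(x)\ge\gamma\xi^2-o(1),\qquad L_N(x)\to\frac{\psi(r)}q\,\eta^2\le2\eta^2\quad\text{when }\xi=0.$$

The same rescaling with $\gamma_j\to\infty$ gives the indicator of $n^\perp$.

(ii) For fixed $j$, the increments of $\psi$ over consecutive intervals of length $2j$ are summable. Hence $\liminf_{r\to\infty}r[\psi(r+j)-\psi(r-j)]=0$. With $q=\psi(r)$ and $\|x\|\le j$, the first term in Eq. 4 is at most $j[\psi(r+j)-\psi(r-j)]$. For a suitable large $r$, we therefore have $|L_1-\eta^2|\le j^{-2}$ on this ball. Take $H_j=jL_1$.

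(iii) Since $\psi$ is locally Lipschitz and not linear on $(0,\infty)$, there is a point of differentiability with $r\psi'(r)/\psi(r)=1+\beta\ne1$. Eq. 3 gives $\beta>-1$, and Eq. 4 gives $L_N\to\eta^2+(1+\beta)\xi^2$. □

### A.2 Grounded Networks

A *pin* is a term $w\phi(U_a-\zeta)$ with a constant $\zeta\in\mathbb R^d$. A *grounded network* consists of zero-target edges and pins, with at least one pin in each connected component. Parallel edges are merged by adding their weights.

Let $\mathcal C$ be the class of finite functions that are pointwise limits of reduced energies of grounded networks plus constants. Since this convergence is locally uniform, $\mathcal C$ is closed under finite pointwise limits.

**Lemma 3** (Elimination)**.** *Let $\Gamma(X,Y)$ be a finite sum of an affine function, pins, indicators of constraints $U_a=\zeta$, and terms $h(U_a-U_b)$ with $h$ available. If $F(X)=\inf_Y\Gamma(X,Y)$ is finite for all $X$, then $F\in\mathcal C$. If $\psi$ is bounded and every $h$ is a line indicator, the approximating networks have size linear in the number of nodes and terms of $\Gamma$.*

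*Proof.* Replace each term $h(U_a-U_b)$ by $2h(U_a-v)+2h(U_b-v)$, with a new hidden node $v$. Minimization over $v$ restores the original term. Then add $\epsilon\phi(U_a)$ at every node, including the new ones, and call the result $\Gamma_\epsilon$. This function is lower semicontinuous, convex, and coercive in the hidden variables. Its partial minimum $F_\epsilon$ decreases to $F$ as $\epsilon\downarrow0$. It suffices to show that $F_\epsilon\in\mathcal C$.

*Construction.* Replace each $h$ by $H_j$, and each constraint $U_a=\zeta$ by $j\phi(U_a-\zeta)$. In the coordinate $v'=v-N_jo_j$, the two terms containing $H_j$ equal

$$2c_j\phi\big((U_a-v')/N_j\big)+2c_j\phi\big((U_b-v')/N_j\big)+\text{an affine function}.$$

By Jensen's inequality, $c\phi(x/N)$ is the reduced energy of a path of $N$ zero-target edges of weight $c/N$. The term $\epsilon\phi(v)$ is a pin on $v'$.

It remains to realize the linear terms $\langle f,U_a\rangle$ with $f\ne0$. Choose a point of differentiability $o$ and a weight $w$ with $w\nabla\phi(o)=f$. Up to constants, $wN\phi(o+U_a/N)$ converges locally uniformly to $\langle f,U_a\rangle$. It is the reduced energy of a path of $N-1$ edges ending in a pin. If $L=\sup\psi<\infty$, use instead the single pin $(\|f\|/L)\,\phi(U_a+rf)$ with $r\to\infty$.

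Make these replacements with total error at most $1/j$ on the ball of radius $j$ in the unshifted coordinates. We obtain finite convex functions $\Gamma^j$ whose partial minima are reduced energies of grounded networks plus constants.

*Convergence.* By Eq. 5, $\Gamma^j\to\Gamma_\epsilon$ pointwise, and $\liminf\Gamma^j(U^j)\ge\Gamma_\epsilon(U)$ whenever $U^j\to U$. Fix $X$ and a minimizer $Y^*$ of $\Gamma_\epsilon(X,\cdot)$. Evaluation at $Y^*$ gives $\limsup_j\min_Y\Gamma^j\le F_\epsilon(X)$.

Choose a sphere around $Y^*$ on which $\Gamma_\epsilon\ge F_\epsilon(X)+1$. By compactness, $\Gamma^j>\Gamma^j(X,Y^*)$ on this sphere for large $j$. By convexity, the minimizers of $\Gamma^j(X,\cdot)$ then lie inside it. Passing to convergent subsequences gives $\liminf_j\min_Y\Gamma^j\ge F_\epsilon(X)$. □

### A.3 Replacing All Pins by $d$ Targets

**Lemma 4.** *Consider a grounded network with terminals $X_1,\dots,X_{k-1}$ and reduced energy $E$. There is a sequence of $k$-terminal networks with $d$ nonzero targets whose reduced energies, up to constants, converge to $E(X_1-X_k,\dots,X_{k-1}-X_k)$. Their size is larger by a factor $O(d)$.*

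*Suppose also that, on a compact input set, all outputs of the grounded network are at distance less than $\delta$ from a continuous map. Then the new networks can be chosen to have this property at $X_k=0$.*

*Proof.* List the pin locations as $\zeta_1,\dots,\zeta_s$ and put $\zeta_0=0$. Choose a simplex with vertices $\sigma_0,\dots,\sigma_d$ containing all these points in its interior. Let $\beta_{ai}>0$ be the barycentric coordinates of $\zeta_a$, and set

$$\omega_{ai}=\beta_{ai}\,\|\zeta_a-\sigma_i\|\,/\,\psi(\|\zeta_a-\sigma_i\|).$$

The function $x\mapsto\sum_i\omega_{ai}\phi(x-\sigma_i)$ has the unique minimizer $\zeta_a$. Indeed, its summands have subgradients $\beta_{ai}(\zeta_a-\sigma_i)$ there, and these sum to zero. By Eq. 4, any minimizer $x$ has $\theta=0$ in every summand. Then $x-\zeta_a$ is parallel to every $\zeta_a-\sigma_i$, which forces $x=\zeta_a$ because $d\ge2$.

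Add hidden nodes $S_0,\dots,S_d$ and $T_1,\dots,T_s$, and let $T_0$ be the new terminal $X_k$. Make three changes:

- Replace the $a$-th pin by a zero-target edge of the same weight to $T_a$.
- Join every $T_a$ to every $S_i$ with target zero and weight $\lambda\omega_{ai}$.
- Join $S_i$ to $S_0$ for $1\le i\le d$, with target $\sigma_i-\sigma_0$ and weight $\lambda'$.

The graph is connected and simple. By translation invariance, take $X_k=0$.

As $\lambda'\to\infty$, the third family enforces $S_i=\sigma_i+\tau$ for a common vector $\tau$. Under this constraint, the energy of the second family is minimal exactly when $T_a=\zeta_a+\tau$ for all $a$. Since $T_0=0$, this forces $\tau=0$. Subtracting that minimum and letting $\lambda\to\infty$ recovers the grounded problem.

Both limits are ordinary penalty limits. The objectives are continuous and coercive in the hidden variables, locally uniformly in $X$, and the penalties do not involve $X_1,\dots,X_{k-1}$. Hence minimum values converge, and minimizers along convergent inputs accumulate only at constrained minimizers. By compactness, strict output bounds persist if we first choose $\lambda$ large and then choose $\lambda'$ large. □

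### A.4 Linear Equations and Quadratic Priors

**Lemma 5.** *If $g$ is not power-like, then $\mathcal C$ contains every finite function*

$$X\mapsto\inf_{t\in\mathbb R^s}\Big[\ell(X,t)+\sum_{i=1}^m w_i\,\phi\big(A_i(X,t)\big)\Big], \tag{6}$$

*where $w_i>0$ and the maps $\ell$ and $A_i$ are affine. If $\psi$ is bounded and the dimensions of $X$ and $t$ are fixed, networks of size $O(m)$ suffice.*

*Proof.* A line is an intersection of $d-1$ hyperplanes. By Lemmas 2 and 3, it therefore suffices to force a node to equal $A_i(X,t)$ using fixed nodes and constraints $U_a-U_b\in\mathbb Rn$.

Fix a node at the origin, and store a scalar $u$ as a node $u\mathbf e_1$ on the first axis. Given stored scalars $u,v$ and a constant $c$, impose

$$y\in\mathbb R\mathbf e_2,\quad y-u\mathbf e_1\in\mathbb R(c\mathbf e_2-\mathbf e_1),\quad z-y\in\mathbb R\mathbf e_1,\quad z-v\mathbf e_1\in\mathbb R\mathbf e_2.$$

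The unique solution is $y=cu\mathbf e_2$ and $z=v\mathbf e_1+cu\mathbf e_2$. A node on the first axis that differs from $z$ by a multiple of $\mathbf e_1-\mathbf e_2$ then stores $v+cu$. Fixed nodes supply constants, so we obtain every scalar affine function.

For $i\ne1$, a constraint along $\mathbf e_1-\mathbf e_i$ transfers a scalar between the first and the $i$-th axis. A node has $i$-th coordinate $u$ exactly when it can be joined to $u\mathbf e_i$ by $d-1$ successive constraints along the other axes. We can thus read and prescribe coordinates. Each $A_i$ uses a number of constraints that depends only on the dimensions. □

*Proof of sufficiency in Theorem 1(b).* For an affine scalar function $\ell$,

$$N^2\big[\phi(\mathbf e_1+\ell(X)\mathbf e_2/N)-g(1)\big]\longrightarrow\tfrac12\psi(1)\,\ell(X)^2. \tag{7}$$

Every convex quadratic is a sum of such squares and an affine function, so it belongs to $\mathcal C$ by Lemma 5. Apply this to $F(X_1,\dots,X_{k-1},0)$, and then apply Lemma 4. □

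### A.5 Inequalities and General Priors

**Lemma 6** (One-sided penalties)**.** *If $g$ is not doubling, then for each integer $j\ge2$ there is a function $B_j\ge0$ with*

$$B_j(s)\le1/j\quad(0\le s\le j),\qquad B_j(s)\ge j^2|s|/2\quad(s\le-2/j).$$

*It has the form $B_j(s)=c\,g(\ell(s))+\ell'(s)$, with $c>0$ and $\ell,\ell'$ affine.*

*Proof.* The function $-\psi(-t)$ is also a nondecreasing selection of $\partial g$. After replacing $\psi$ by it if necessary, failure of doubling gives $t$ and $h>0$ with

$$\psi(t+h)-\psi(t-h)>(1+j^4)^{j^2}\,[\psi(t)-\psi(t-h)].$$

Put $u=h/j^2$ and $m_i=\psi(t+iu)-\psi(t-h)$. Some $0\le i<j^2$ satisfies $m_{i+1}>(1+j^4)m_i$. At $t_*=t+iu$, we get

$$\Delta:=\psi(t_*+u)-\psi(t_*)>j^4m_i\ge j^4[\psi(t_*)-\psi(t_*-j^2u)]\ge0.$$

Define

$$B_j(s)=\frac{j}{u\Delta}\big[g(t_*-jus)-g(t_*)+jus\,\psi(t_*)\big].$$

The bracket is nonnegative by convexity. For $0\le s\le j$, it is at most $j^2u\cdot\Delta/j^4$. For $s\le-2/j$, it is at least $(ju|s|-u)\Delta\ge ju|s|\Delta/2$. □

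*Proof of sufficiency in Theorem 1(c), and of Corollary 3(i).* By Lemma 1, $g$ is not power-like. For a maximum $G=\max_{i\le m}\ell_i$ of affine functions, set

$$G_j(X)=\inf_{t\in\mathbb R}\Big[t+\sum_{i=1}^mB_j\big(t-\ell_i(X)\big)\Big].$$

If $t<G(X)-2/j$, the term of a maximizing index makes the bracket at least $G(X)$. Otherwise the bracket is at least $G(X)-2/j$. Taking $t=G(X)$ gives $G_j(X)\le G(X)+m/j$ for large $j$. Thus $G_j$ is finite and $G_j\to G$. Since $g(s)=\phi(s\mathbf e_1)$, Lemma 5 gives $G_j\in\mathcal C$, and hence $G\in\mathcal C$. By Lemma 4, layers express every prior that is a maximum of $m$ affine functions. When $\psi$ is bounded, they do so with $O_{k,d}(m)$ edges.

Now let $F$ be any prior. Proximal maps of priors commute with common translations, so we may restrict to inputs of mean zero. This subspace has dimension $d(k-1)$. Choose a $\delta/3$-net $Z^1,\dots,Z^m$ of its ball of radius $\rho$, with $m\le(1+6\rho/\delta)^{d(k-1)}$. Put $X^i=\operatorname{prox}_F(Z^i)$ and

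$$G(X)=\max_i\big[F(X^i)+\langle Z^i-X^i,X-X^i\rangle\big].$$

Each slope $Z^i-X^i$ is a subgradient of $F$, so it is orthogonal to common translations. Hence $G$ is a prior with $G\le F$ and $G(X^i)=F(X^i)$. It follows that $Z^i-X^i\in\partial G(X^i)$, which means $\operatorname{prox}_G(Z^i)=X^i$.

By nonexpansiveness, the two proximal maps differ by at most $2\delta/3$ on the ball. Approximating $\operatorname{prox}_G$ within $\delta/3$ finishes the proof. □

### A.6 Amplification and Continuous Maps

Let $\mathcal O$ be the class of continuous maps computed by grounded networks, in the sense of Section 2.1. It is closed under locally uniform limits and under forming tuples. A pin computes a constant, and an edge copies an input. We need two further rules.

**Lemma 7.**

*(i) If $\Gamma(X,y)\in\mathcal C$ has a unique minimizer $y=f(X)$ for each $X$, and $f$ is continuous, then $f\in\mathcal O$.*

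*(ii) The class $\mathcal O$ is closed under composition.*

*Proof.* (i) For $X$ in a compact set and $\|y-f(X)\|=\delta$, the difference $\Gamma(X,y)-\Gamma(X,f(X))$ has a positive minimum. A sufficiently close convex approximation therefore has all its minimizers inside this sphere. Declare $y$ hidden.

(ii) Use the outputs of a first network as the terminals of a second, with total energy $R_1+\epsilon R_2$. Every minimizer satisfies $R_1\le E_1(X)+O(\epsilon)$, uniformly on compact input sets. By coercivity and compactness, the strict output bound of the first network persists for small $\epsilon$. Given these outputs, the remaining nodes minimize $R_2$ exactly. Uniform continuity of the second map on compact sets completes the argument. □

*Proof of sufficiency in Theorem 1(a).* We first show that $\mathcal O$ contains every affine map $A$. If $g$ is not power-like, apply Lemma 7(i) to $\|y-A(X)\|^2\in\mathcal C$. For the next three steps, suppose that $g$ is power-like and not quadratic.

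*Averaging gates.* Put $A_n=I+\beta nn^\top$, with $\beta$ from Lemma 2(iii). Note that $\sum_iA_{\mathbf e_i}=(d+\beta)I$. For $c>0$ and $A,A'\in\{I\}\cup\{A_n:\|n\|=1\}$, Lemma 3 gives

$$c\,\langle y-x,A(y-x)\rangle+\langle y-x',A'(y-x')\rangle\in\mathcal C.$$

Let $\mathcal B$ be the set of matrices $B$ for which $(x,x')\mapsto Bx+(I-B)x'$ belongs to $\mathcal O$. It is closed. By Lemma 7(i), it contains $c(cA+A')^{-1}A$, and in particular $tI$ for $0\le t\le1$.

Exchanging the inputs shows that $\mathcal B$ is invariant under $B\mapsto I-B$. Composition shows that it is convex and closed under products. Applying an orthogonal map to all pin locations shows that it is invariant under orthogonal conjugation.

*Rotations.* Let $\mathcal K$ be the closure of $\{tB:t>0,\ B\in\mathcal B\}$. It is closed under products and orthogonal conjugation. Letting $c\to0$ shows that it contains $A_n$ and $A_n^{-1}$.

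Take a unit vector $n'\ne n$ close to $n$. Write the polar decomposition $S=A_nA_{n'}=OH$, with $H$ positive definite. The matrix $O$ rotates the plane spanned by $n,n'$ and fixes its orthogonal complement. Its angle is nonzero because $S$ is not symmetric, and it tends to zero as $n'\to n$. Both $A_n^{-1}A_{n'}^{-1}=S^{-\top}=OH^{-1}$ and $O^\top SO=HO$ belong to $\mathcal K$. So does their product $O^2$.

Taking powers of $O^2$ and letting $n'\to n$ within a fixed plane shows that $\mathcal K$ contains the half-turn of that plane. A product of half-turns in $\lfloor d/2\rfloor$ orthogonal planes has negative trace. Therefore some $B\in\mathcal B$ has negative trace.

*Amplification.* Averaging the conjugates of $B$ by signed permutation matrices gives $-\epsilon I\in\mathcal B$ for some $\epsilon>0$. Hence $(1+\epsilon)I\in\mathcal B$. Products and convex combinations now give every real multiple of $I$. It follows that $\mathcal B$ is an algebra containing $\mathcal K$. It contains every $nn^\top$, and therefore every matrix. Constants, the maps $x\mapsto Bx$, and midpoints generate all affine maps.

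*Nonlinearity.* In both cases, $\phi(y)+\frac12\|y-x\|^2$ belongs to $\mathcal C$. This follows from Lemma 5 and Eq. 7 if $g$ is not power-like, and from Lemma 3 otherwise. Thus $\operatorname{prox}_\phi\in\mathcal O$. Its restriction to the first axis is $\operatorname{prox}_g$, which is not affine because $g$ is not quadratic.

Identify scalars with the first axis. The scalar functions in $\mathcal O$ form a closed vector space that is invariant under affine substitutions. This space contains the mollifications of $\operatorname{prox}_g$. One of them, say $\chi$, has $\chi''(t_0)\ne0$ at some point. Since

$$N^2\big[\chi(t_0+t/N)+\chi(t_0-t/N)-2\chi(t_0)\big]\to\chi''(t_0)\,t^2$$

locally uniformly, squaring belongs to $\mathcal O$. Polarization and composition give all polynomial maps, and the Weierstrass theorem gives all continuous maps. For an equivariant $f$, apply this to $f(X_1,\dots,X_{k-1},0)$ and use Lemma 4. □

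### A.7 The Obstructions

*Proof of necessity in Theorem 1(a).* If $g$ is quadratic, connectivity makes the minimizer unique and affine in $X$. Only affine maps can then be computed.

If $d=1$, every edge term is a convex function of a scalar difference. Hence

$$R(U\vee U')+R(U\wedge U')\le R(U)+R(U').$$

If $U,U'$ are minimizers for inputs $X\le X'$, it follows that $U\vee U'$ is a minimizer for $X'$. Every computed map is therefore order-preserving. The equivariant map $2X_1-X_2$ is not. □

*Proof of necessity in Theorem 1(b) and (c).* Define

$$V(Z)=\min_X\big[E(X)+\tfrac12\|X-Z\|^2\big],\qquad f(Z)=\nabla V(Z)=Z-P(Z).$$

If layers converge to $\operatorname{prox}_F$, then $f$ and $V-V(0)$ converge locally uniformly to the corresponding objects for $F$. We derive inequalities that hold for every layer and fail for a particular $F$.

Regard each anchor term as an edge from a new node with value $Z_i$ to terminal $i$. In this enlarged graph, edge $e$ has energy $h_e$, equal to $w_e\phi$ or $\frac12\|\cdot\|^2$. Let $r_e$ be its residual at a minimizer. Optimality gives subgradients $y_e\in\partial h_e(r_e)$ that balance at every original node. Consequently, for every node field $B$ with values $B_i$ at the new nodes,

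$$\sum_e\langle y_e,(KB)_e\rangle=\sum_{i=1}^k\langle f_i(Z),B_i\rangle. \tag{8}$$

Let $\Delta$ denote the difference between the solutions for two inputs. The targets cancel, so $\Delta r=K\Delta U$.

*Scalar features.* Let $d=1$ and take $B=(\Delta U)_+$. Each $(KB)_e$ is a nonnegative multiple of $\Delta r_e$. Eq. 8 and monotonicity of $\partial h_e$ give $\sum_i\Delta f_i\,(\Delta Z_i)_+\ge0$.

For $F(X)=\langle u,X\rangle^2$ with $u=(1,-2,1)$, we have $f(Z)=c\langle u,Z\rangle u$ with $c>0$. At $\Delta Z=(1,0,-3)$, the sum equals $-2c$. This quadratic prior is therefore not expressed.

*Power-like potentials.* Let $d\ge2$. At radius $t$, the Hessian of $\phi$ has eigenvalues $\psi'(t)$ and $\psi(t)/t$. By Eq. 3, it lies between $\lambda I$ and $\kappa\lambda I$ for some $\lambda>0$. Averaging along a segment that avoids the origin preserves this property. Hence

$$\|\Delta y_e\|\,\|\Delta r_e\|\le\kappa\,\langle\Delta y_e,\Delta r_e\rangle.$$

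Continuity extends this to segments through the origin, and it also holds on anchor edges. Apply Eq. 8 first with $B_a=\langle\mathbf e_2,\Delta U_a\rangle\mathbf e_1$, for which $\|(KB)_e\|\le\|\Delta r_e\|$, and then with $B=\Delta U$. We obtain

$$\sum_i\langle\Delta f_i,\mathbf e_1\rangle\langle\Delta Z_i,\mathbf e_2\rangle\le\kappa\sum_i\langle\Delta f_i,\Delta Z_i\rangle. \tag{9}$$

For $F(X)=\langle\mathbf e_1,X_1-X_2\rangle^2$, we have $f_1(Z)=c\langle\mathbf e_1,Z_1-Z_2\rangle\mathbf e_1$ with $c>0$. At $\Delta Z=(\mathbf e_1+2\kappa\mathbf e_2,\,0)$, Eq. 9 reads $2\kappa c\le\kappa c$. This quadratic prior is therefore not expressed.

*Doubling potentials.* A jump of $\psi$ violates doubling, so $g$ and $\phi$ are continuously differentiable. Write

$$\mathcal D_h(x,x')=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle.$$

For real $s<t$, the numbers $\mathcal D_g(s,t)$ and $\mathcal D_g(t,s)$ sum to $(t-s)(\psi(t)-\psi(s))$. Each is at least $(t-s)/2$ times the increment of $\psi$ over one half of $[s,t]$. By doubling, each is thus at least a fraction $1/(2C+2)$ of the sum. With $C'=2C+1$, it follows that $\mathcal D_g(s,t)\le C'\mathcal D_g(t,s)$ for all real $s,t$.

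Let $x,x'$ have norms $s,t$ and angle $\vartheta$, and put $\lambda=(1+\cos\vartheta)/2$. Direct substitution gives

$$\mathcal D_\phi(x,x')=\lambda\mathcal D_g(s,t)+(1-\lambda)\mathcal D_g(-s,t),$$

$$\mathcal D_\phi(x',x)=\lambda\mathcal D_g(t,s)+(1-\lambda)\mathcal D_g(t,-s).$$

Every $h_e$ therefore obeys the same asymmetry bound. Eq. 8 at $Z'$, with $B=U-U'$, yields

$$\mathcal D_V(Z,Z')=\sum_e\mathcal D_{h_e}(r_e,r'_e)\le C'\,\mathcal D_V(Z',Z). \tag{10}$$

Take $F(X)=\|X_1-X_2\|$ and $Z=(t\mathbf e_1,-t\mathbf e_1)$ with $t>1$. Then $V(Z)=2t-1$, so $\mathcal D_V(Z,0)=2t-1$ and $\mathcal D_V(0,Z)=1$. This contradicts Eq. 10 for large $t$. A single TV edge is therefore not expressed. □

### A.8 Proof of the Cycle-Rank Bound

*Proof of Theorem 2.* Let $\Sigma\subset\mathbb R^d$ be a full-dimensional simplex with pairwise distinct edge lengths. An isometry preserving $\Sigma$ preserves each edge, and hence fixes each vertex. Thus $\Sigma$ has no reflection symmetry.

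Let $F$ be the indicator of $\{X_1-X_2\in\Sigma\}$. As a function of $z=Z_1-Z_2$, its envelope is $V(z)=\operatorname{dist}(z,\Sigma)^2/4$.

If the theorem fails for this $F$, there are layers with $\operatorname{rank}M_\perp<d$ whose envelopes $V_j$ converge locally uniformly to $V$, up to constants. For the $j$-th layer, choose a unit vector $n_j$ orthogonal to every row of $M_\perp$, and let $J$ be reflection in $n_j^\perp$. The substitution $U_a\mapsto B_a+J(U_a-B_a)$ preserves all residual norms. Consequently, $V_j$ is symmetric about the hyperplane

$$\langle n_j,z\rangle=\beta_j,\qquad\beta_j=\langle n_j,B_1-B_2\rangle.$$

Choose the signs so that $\beta_j\ge0$, and pass to a subsequence with $n_j\to n$ and $\beta_j\to\beta\in[0,\infty]$.

If $\beta<\infty$, then $V$, and hence $\Sigma$, has a reflection symmetry. This is impossible. If $\beta=\infty$, note that convexity and symmetry make $t\mapsto V_j(tn_j)$ nonincreasing on $(-\infty,\beta_j]$. Then $t\mapsto V(tn)$ is nonincreasing on $\mathbb R$, which contradicts coercivity. □

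### A.9 Transfer to the Finite Layer

*Proof of Corollary 3(ii).* Start from a TV layer $P$ within $\delta/2$ of $\operatorname{prox}_F$. Multiply its weights by $N$. Attach $N-1$ leaves to each terminal by zero-target edges of weight $\lambda$. Anchor terminal $i$ and its leaves at $Z_i$, and all other nodes at zero.

As $\lambda\to\infty$, the exact solution converges to that of

$$\min_{X,Y}\ \tfrac12\|X-Z\|^2+R(X,Y)+\frac1{2N}\|Y\|^2.$$

The convergence is locally uniform by nonexpansiveness. Let $Y^*(Z)$ be a hidden minimizer of the original layer. By strong convexity, the terminal part of the displayed problem's solution is within $\|Y^*(Z)\|/\sqrt N$ of $P(Z)$. Since $Y^*(Z)$ is bounded for $\|Z\|\le\rho$, suitable $N$ and $\lambda$ give an additional error of at most $\delta/4$.

Fix this graph. For TV the edge responses are exact, and the LEGO recurrence is a proximal point iteration $z^t=(U^t,y^{t+1})$ in a positive definite metric (He and Yuan, 2012; Anonymous, 2026, Appendix A.5). Its operator is monotone, and $1$-strongly monotone in $U$.

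Let $\varrho$ be the initial distance to a solution $z^*$ in that metric. Firm nonexpansiveness gives $\|z^T-z^*\|\le\varrho$ and $\|z^{T-1}-z^T\|\le\varrho/\sqrt T$. Strong monotonicity then gives

$$\|U^T-U^*\|^2\le\langle z^{T-1}-z^T,\,z^T-z^*\rangle\le\varrho^2/\sqrt T.$$

The TV dual variables are bounded by the weights, so $\varrho$ is bounded for $\|Z\|\le\rho$. One finite depth therefore makes the remaining error at most $\delta/4$. □

## B RELATED WORK

### B.1 Edge Targets

Anonymous (2026) introduced the layer, applied the incidence decomposition to its targets, and proved that the exact map of a fixed weighted graph identifies the targets up to node translation when the potential has a kink at the origin. Theorem 2 gives a separation that survives approximation and arbitrary changes of graph, weights, and potential.

### B.2 Network Synthesis

Camar-Eddine and Seppecher (2003) and Guevara Vasquez et al. (2011) realize every balanced positive semidefinite response matrix with linear springs. Their elements already act in a single direction, and their energies are quadratic. Kyng and Zhang (2017) encode general linear systems in two-commodity Laplacians and in matrices arising from interior point methods for TV. The gadgets of Lemma 5 are of this kind, and go back to von Staudt's geometric arithmetic. Theorem 1 determines which radial potentials produce such elements and which go on to produce all convex energies.

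### B.3 Universal Approximation

Scellier and Mishra (2023) prove universality for scalar resistor networks with diodes and amplifiers. The separation of weight scales in Lemma 7(ii) follows their idea. Van Waarde et al. (2026) prove an approximation theorem for scalar networks of monotone resistors, subject to the physical constraints of those networks. Theorem 1(a) shows that a second channel makes amplifiers unnecessary for every nonquadratic potential. The passage from one nonlinearity to all polynomials follows Leshno et al. (1993) and Kidger and Lyons (2020). That products of positive definite matrices can rotate is classical (Ballantine, 1968).

### B.4 The Invariants

The doubling condition is the quasisymmetry condition of Beurling and Ahlfors (1956). Approximate symmetry of Bregman divergences is studied by Bauschke et al. (2017), Kindermann (2018), and Nilsson and Giselsson (2025), who treat sums and powers of the Euclidean norm. The angle inequality behind Eq. 9 is $\delta$-monotonicity (Kovalev, 2007), and Eq. 8 is Tellegen's identity (Tellegen, 1952). Theorem 1(b) and (c) show that, for $d\ge2$, these two known properties are the only obstructions to the corresponding kinds of universality.

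## C LIMITATIONS

The results allow hidden nodes and freely chosen weights and targets, which can span many scales. They do not address training, clipped targets, or expressivity on a fixed graph. Theorem 2 concerns unanchored hidden nodes, since heavy anchors could hold the simplex of Lemma 4 in place of the targets. For potentials below a threshold, we give explicit obstructions but do not describe the entire class of expressible priors.
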